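# Sharp Expansions of the Finite-Sample Risk of the k-Nearest-Neighbor Classifier under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We determine how many terms of the asymptotic expansion of the $m$-sample risk of the $k$-nearest-neighbor classifier are guaranteed by a given amount of smoothness. The odd integer $k$ is fixed, and distance is measured in any norm on $\mathbb R^n$. There are two classes, the mixture density is bounded away from zero on its compact support, and the classes do not overlap near the boundary. If the posterior probability and the mixture density have Hölder exponents $\alpha>0$ and $\beta>0$, the expansion holds with remainder $O(m^{-\gamma/n})$, where $\gamma=\min\{2\alpha,\ \alpha+\beta,\ 1+3\beta,\ 2+2\beta\}$. A factor $\log m$ must be added exactly when $\gamma=\alpha+\beta$ is an even integer and $\alpha$ is not an integer. Examples show that this remainder is best possible over each smoothness class. Under the hypotheses of Snapp and Venkatesh, it doubles the exponent of their remainder.*

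## 1 Introduction

The $k$-nearest-neighbor classifier labels a feature vector by polling the $k$ closest of $m$ labeled examples. Its behavior with unlimited data is classical. For fixed $k$, the risk $R_m$ tends to a limit $R_\infty$ computed by Cover and Hart [8]. If $k$ grows suitably with $m$, the risk tends to the Bayes risk [14].

Snapp and Venkatesh [12] described how the first of these limits is approached. They considered two-class problems in $\mathbb R^n$ whose mixture density is bounded away from zero on a compact support, and whose classes do not overlap near its boundary. If the class-conditional densities have $N+1$ bounded derivatives, their theorem gives

$$R_m=R_\infty+\sum_{j=2}^{N}c_jm^{-j/n}+O\big(m^{-(N+1)/n}\big).\tag{1}$$

Each derivative thus buys one power of $m^{-1/n}$. We show that it buys two. More generally, we keep the conditions on the support and allow the posterior probability and the mixture density to have arbitrary Hölder exponents $\alpha>0$ and $\beta>0$. Put

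$$\gamma=\min\{2\alpha,\ \alpha+\beta,\ 1+3\beta,\ 2+2\beta\}.\tag{2}$$

Call $(\alpha,\beta)$ *critical* if $\gamma=\alpha+\beta$ is an even integer and $\alpha$ is not an integer. Let

$$r_m=\begin{cases}m^{-\gamma/n}\log m&\text{if }(\alpha,\beta)\text{ is critical},\\ m^{-\gamma/n}&\text{otherwise.}\end{cases}\tag{3}$$

For every dimension, every norm, and every fixed odd $k$, we prove the following.

1. The risk has an expansion in powers of $m^{-1/n}$ with remainder $O(r_m)$.
2. No remainder of smaller order is valid for all problems with these exponents.

Taking $\alpha=\beta=N+1$ extends (1) through $j=2N+1$, with remainder $O(m^{-(2N+2)/n})$.

The closest earlier results are (1), its predecessors for $k=1$ [7, 11], and its extension to weighted $L^p$ metrics [13]. For related nearest-neighbor statistics in dimension $n\ge2$, Viel, Truquet and Yamane [15] and Azadkia, Chen and Han [1] bound the bias by $O(m^{-2/n})$, given a Lipschitz density and a $C^2$ regression function. They identify the leading coefficient under further assumptions. Those papers also treat boundary effects, which our hypotheses exclude. Two-term expansions for growing $k$ appear in [5, 10].

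Our gain comes from cancellations in the integral over the test point. Such a doubling of the order of a bias is known for quadratic functionals of a density [3, 9]. The risk is not quadratic, and we treat it by comparing dyadic smoothings, a device from paradifferential calculus [4]. The role of cubic increments recalls the estimate of Constantin, E and Titi [6] for the Euler equations.

Section 2 defines the classifier, and Section 3 states the hypotheses and results. The expansion is proved in Section 4. The examples of Section 5 prove its sharpness, and Section 6 concludes.

We use the following notation. A norm $\|\cdot\|$ on $\mathbb R^n$ is fixed, and its unit ball has volume $V$. Euclidean length is written $|\cdot|$. The random vector $Z$ is uniform on the unit ball, and $\Omega$ is an independent vector distributed as $Z/\|Z\|$. Both are symmetric. We write

$$A_\rho g(x)=\mathbf E\,g(x+\rho Z),\qquad S_\rho g(x)=\mathbf E\,g(x+\rho\Omega).$$

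For $s=j+\kappa$, with $j\ge0$ an integer and $0<\kappa\le1$, the space $C^s$ consists of the functions whose derivatives up to order $j$ are bounded and whose derivatives of order $j$ are Hölder with exponent $\kappa$. Its norm is $|g|_s$, and $|g|_0$ is the supremum norm. The positive constants $c$ and $C$ may change from line to line.

## 2 The k-nearest-neighbor classifier

Classes $1$ and $2$ have prior probabilities $P_1,P_2$ and conditional distributions $F_1,F_2$. The reference sample $(X^1,L^1),\dots,(X^m,L^m)$ consists of independent labeled vectors from this model. Fix an odd $k<m$. The classifier assigns to $x$ the label held by the majority of the $k$ reference vectors nearest to $x$ in the norm $\|\cdot\|$. Ties in distance have probability zero under the hypotheses below.

The vote is described by the polynomials

$$Q(p)=\sum_{j>k/2}\binom kjp^j(1-p)^{k-j},\qquad q(p)=(1-2p)Q'(p).$$

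Note that $Q'>0$ on $(0,1)$.

## 3 Finite-sample risk

Let $(X,L)$ be an independent test pair, and let $L'$ be the label assigned to $X$. The finite-sample risk is $R_m=\mathbf P[L'\ne L]$.

### 3.1 Smoothness hypotheses

**H1.** The $F_\ell$ have densities $f_\ell$. We write $f=P_1f_1+P_2f_2$ for the mixture density and $\eta=P_1f_1/f$ for the posterior probability of class 1.

**H2.** The support $\mathcal S$ of the mixture is compact, and $f$ is bounded away from zero on $\mathcal S$.

**H3.** The function $\eta$ is continuous on $\mathcal S$. In the interior of $\mathcal S$, $\eta$ is locally $C^\alpha$ and $f$ is locally $C^\beta$.

**H4.** For some $t_0>0$, we have $\eta(x)\in\{0,1\}$ whenever $x\in\mathcal S$ is within distance $t_0$ of $\partial\mathcal S$.

REMARKS: Hypotheses H1, H2 and H4 are taken from [12]. The smoothness assumed there, namely $N+1$ bounded derivatives supplying Taylor expansions throughout $\mathcal S$, gives H3 with $\alpha=\beta=N+1$. This pair is not critical.

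### 3.2 The main theorems

**Theorem 3.1** *Let $\alpha,\beta>0$ and assume H1–H4. For any norm and any fixed odd $k$, there are constants $\tilde c_i$ such that*

$$R_m=R_\infty+\sum_{1\le i<\gamma/2}\tilde c_i\,\frac{\Gamma(m+1)}{\Gamma(m+1+2i/n)}+O(r_m),\tag{4}$$

*where $R_\infty=\int_{\mathcal S}\big[\eta+(1-2\eta)Q(\eta)\big]f\,dx$. Consequently, there are constants $c_j$ such that*

$$R_m=R_\infty+\sum_{2\le j<\gamma}c_jm^{-j/n}+O(r_m).\tag{5}$$

**Theorem 3.2** *Fix $n\ge1$, a norm, an odd $k$, exponents $\alpha,\beta>0$, and positive numbers $\omega_m\to0$. There is a problem satisfying H1–H4 for which no choice of constants $c_j$ gives*

$$R_m=\sum_{0\le j\le\gamma}c_jm^{-j/n}+O(\omega_mr_m).$$

REMARKS: Asymptotic coefficients are unique, so the $c_j$ agree with those of [12] wherever both are defined. Our coefficients are limits of integrals of smoothed functions, and they exist even when the derivatives in a pointwise expansion do not. For example, a Lipschitz density and a $C^2$ posterior give $R_m=R_\infty+c_2m^{-2/n}+O(m^{-3/n})$. A third derivative of the posterior improves the remainder to $O(m^{-4/n})$. Further derivatives of the posterior alone do not improve it.

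## 4 Proof of the expansion

### 4.1 An integral representation

Given $X=x$, condition on the distance $\rho$ to the $(k+1)$st neighbor. The $k$ nearer pairs, taken in random order, are then independent draws from the model restricted to the ball of radius $\rho$ about $x$. (This conditioning is standard; see [2].) Let $\eta(x)+d_\rho(x)$ be the $f$-weighted mean of $\eta$ over that ball. The conditional error probability is $\eta+(1-2\eta)Q(\eta+d_\rho)$. The probability content of the ball has the beta density

$$h_m(u)=m\binom{m-1}{k}u^k(1-u)^{m-k-1}.$$

Choose $\rho_0\le t_0/4$ so that $\eta$ differs by less than $1$ at points of $\mathcal S$ at most $\rho_0$ apart. We are free to decrease $\rho_0$ later. By compactness, balls of radius $\rho_0$ centered in $\mathcal S$ have probability bounded below. Hence $\rho>\rho_0$ has probability $O(e^{-cm})$.

Let $\mathcal S_t$ be the set of points of $\mathcal S$ at distance at least $t$ from $\partial\mathcal S$. By H4, $d_\rho(x)=0$ if $\rho\le\rho_0$ and $x\notin\mathcal S_{3t_0/4}$. We may therefore insert a smooth cutoff $\chi_0$ that equals $1$ on $\mathcal S_{3t_0/4}$ and is supported in $\mathcal S_{t_0/2}$. Only values of $f$ and $\eta$ on $\mathcal S_{t_0/4}$ then matter.

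Take a second smooth cutoff $0\le\chi_1\le1$ that equals $1$ on $\mathcal S_{t_0/4}$ and is supported in the interior of $\mathcal S$. Replace $f$ by $\chi_1f+1-\chi_1$ and $\eta$ by $\chi_1\eta$. We regard these as functions on a torus $\mathbb T$ whose period is a large multiple of $2\pi$. Now $f\in C^\beta(\mathbb T)$ takes values in an interval $I=[y_-,y_+]$ with $y_->0$. The functions $\eta$ and

$$g_l=\chi_0\,(1-2\eta)\,Q^{(l)}(\eta)/l!,\qquad 1\le l\le k,$$

belong to $C^\alpha(\mathbb T)$.

Put $\sigma=V\rho^n$ and $\sigma_0=V\rho_0^n$. The content of the ball is $\sigma A_\rho f$, and its derivative in $\sigma$ is $S_\rho f$. Expanding the polynomial $Q$, we obtain

$$R_m-R_\infty=\int_0^{\sigma_0}J(\rho;w_{m,\sigma})\,d\sigma+O(e^{-cm}),\qquad w_{m,\sigma}(y)=h_m(\sigma y),\tag{6}$$

where

$$J(\rho;w)=\sum_{l=1}^k\int_{\mathbb T}g_l\,f\,(S_\rho f)\,w(A_\rho f)\,d_\rho^{\,l}\,dx,\qquad d_\rho=\frac{A_\rho(f\eta)}{A_\rho f}-\eta.\tag{7}$$

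Let $\mathcal D$ be the set of complex numbers at distance less than $y_-/2$ from $I$, and $\mathcal D'$ the set at distance at most $y_-/4$. Both are convex. We allow $w$ to be any bounded holomorphic function on $\mathcal D$, with supremum $|w|_{\mathcal D}$. If $\sigma_0$ is small, then $|1-\sigma y|\le e^{-c\sigma}$ for $y\in\mathcal D$ and $\sigma\le\sigma_0$. Thus

$$|w_{m,\sigma}|_{\mathcal D}\le Cm(m\sigma)^ke^{-cm\sigma}.\tag{8}$$

In the rest of this section, the *data* $f,\eta,g_1,\dots,g_k$ are treated as unrelated functions in their Hölder spaces. For use in Section 5.5, we allow complex values, with $f$ within $y_-/8$ of $I$. All estimates for $J$ are uniform over data of bounded norm.

### 4.2 Smoothing

Fix a smooth even function $\Upsilon$ that equals $1$ for $|\xi|\le1/2$ and $0$ for $|\xi|\ge1$. Let $g^\varepsilon$ be obtained from $g$ by multiplying its Fourier coefficients by $\Upsilon(\varepsilon\xi)$. We record three standard facts.

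**Lemma 4.1** *Let $g\in C^s(\mathbb T)$.*

*(a) Smoothing increases $|g|_0$ and $|g|_s$ by at most a constant factor, and $|g-g^\varepsilon|_0\le C\varepsilon^s|g|_s$.*

*(b) Let $|z|\le C\varepsilon$. Suppose that $z$ is real, or that $z\in\mathbb C^n$ and all frequencies of $g$ satisfy $|\xi|\le2/\varepsilon$. Translation by $z$ increases $|g|_0$ and $|g|_s$ by at most a constant factor, and*

$$|g(\cdot+z)-g|_0\le C\varepsilon^{\min(s,1)}|g|_s.$$

*If $s>1$, then also $|g(\cdot+z)-g-z\cdot\nabla g|_0\le C\varepsilon^{\min(s,2)}|g|_s$.*

*(c) If $\varphi$ has no frequencies in $|\xi|\le1/(2\varepsilon)$, and $v_i\in C^{s_i}(\mathbb T)$, then*

$$\Big|\int\varphi\,v_1\cdots v_r\,dx\Big|\le C|\varphi|_0\sum_{i=1}^r\varepsilon^{s_i}|v_i|_{s_i}\prod_{j\ne i}|v_j|_0.\tag{9}$$

*Proof.* Smoothing is convolution with a Schwartz kernel, rescaled by $\varepsilon$, that reproduces polynomials. Taylor's formula gives (a).

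For real $z$, (b) is immediate. In the complex case, translation acts on $g$ by the multiplier $\Upsilon(\varepsilon\xi/4)e^{i\xi\cdot z}$. After rescaling by $\varepsilon$, the corresponding kernels form a bounded set in the Schwartz class. They send each polynomial $p$ to $p(\cdot+z)$, so Taylor's formula applies again.

For (c), the product of the functions $v_i^{2r\varepsilon}$ has frequencies in $|\xi|\le1/(2\varepsilon)$, so its integral against $\varphi$ vanishes. Replace its factors by the $v_i$ one at a time and use (a). ∎

### 4.3 A decomposition

A *mean* is a function $\int f(x+\rho\zeta)\,\nu(d\zeta)$, where $\nu$ is a probability measure on the unit ball, possibly a point mass. A *difference* is the difference of two means. A function $\Phi$ of $r$ means is *admissible* if it is holomorphic on $\mathcal D^r$, and it and each of its derivatives are $O(|w|_{\mathcal D})$ on $(\mathcal D')^r$. Put

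$$H_z(x)=g_1(x)\big[\eta(x+\rho z)-\eta(x)\big].$$

**Lemma 4.2** *Let $\rho$ be real, and let the data be continuous, with $f$ taking values in $\mathcal D'$. Then $J(\rho;w)$ is a finite sum of expectations of integrals $\int FH\,dx$ of the following two types.*

*(I) $F$ is admissible, and $H$ is one of*

$$g_l(x)\prod_{i=1}^l\big[\eta(x+\rho Z^i)-\eta(x)\big]\quad(l\ge2),\qquad \tfrac12\big[H_Z(x-\rho z)+H_{-Z}(x+\rho z)\big]\quad(\|z\|\le1),$$

*where the $Z^i$ are independent copies of $Z$.*

*(II) $F$ is an admissible function times three differences, and $H=H_Z$.*

*The form of the decomposition does not depend on $\rho$ or on the data.*

*Proof.* Write $y_\zeta=f(x+\rho\zeta)$. Since

$$d_\rho=(A_\rho f)^{-1}\,\mathbf E\,y_Z\big[\eta(x+\rho Z)-\eta(x)\big],\tag{10}$$

the terms of (7) with $l\ge2$ have type I. The term with $l=1$ is

$$\mathbf E\int y_Z\,\Psi(y_0,S_\rho f,A_\rho f)\,H_Z\,dx,\qquad\Psi(u_0,u_1,u_2)=u_0u_1w(u_2)/u_2.$$

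Write $y_Z\Psi=y_0\Psi+(y_Z-y_0)\Psi$. The first part does not depend on $Z$. There we may replace $H_Z$ by $\frac12(H_Z+H_{-Z})$, which gives type I.

Let $\equiv$ denote equality up to sums of admissible functions times three differences. Taylor's formula with integral remainder gives

$$(y_Z-y_0)\Psi\equiv(y_Z-y_0)\big[U_0(y_0)+U_1(y_0)(S_\rho f-y_0)+U_2(y_0)(A_\rho f-y_0)\big]$$

with admissible $U_i$. The last two differences are expectations of $y_\zeta-y_0$, where $\zeta$ is symmetric and independent of $Z$. Let $G$ be the primitive of $U_0$ that vanishes at $y_-$. We apply the relations

$$U_0(y_0)(y_Z-y_0)\equiv G(y_Z)-G(y_0)-\tfrac12U_0'(y_0)(y_Z-y_0)^2,$$

$$2(y_Z-y_0)(y_\zeta-y_0)=(y_Z-y_0)^2+(y_\zeta-y_0)^2-(y_Z-y_\zeta)^2,$$

$$U(y_0)(y_{\zeta'}-y_{\zeta''})^2\equiv\tfrac12\big[U(y_{\zeta'})+U(y_{\zeta''})\big](y_{\zeta'}-y_{\zeta''})^2,$$

the last of which holds for any admissible $U$. Apart from type II terms, we are left with terms

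$$\mathbf E\int\Theta(y_{\zeta'},y_{\zeta''})\,H_Z\,dx,$$

where $\Theta$ is admissible and symmetric, and $\zeta',\zeta''\in\{0,Z,\zeta\}$ may coincide.

Set $z=(\zeta'+\zeta'')/2$ and $z'=(\zeta'-\zeta'')/2$. A translation of $x$ turns the integral into $\int\Theta(y_{z'},y_{-z'})H_Z(x-\rho z)\,dx$. The map $(Z,\zeta)\mapsto(-Z,-\zeta)$ preserves the joint law and the factor $\Theta(y_{z'},y_{-z'})$. Averaging over this map gives type I. ∎

### 4.4 Comparing two scales

Let $J^\varepsilon$ denote (7) with each of the data smoothed at scale $\varepsilon$.

**Lemma 4.3** *There is an $\varepsilon_0\le1/2$ such that, for $\varepsilon\le\varepsilon_0$, the functions $J^\varepsilon$ and $J^{\varepsilon/2}$ are holomorphic in $\rho$ on the disc $|\rho|\le\varepsilon$. Moreover,*

$$|J-J^\varepsilon|\le C|w|_{\mathcal D}\,\varepsilon^\gamma\quad\text{for real }|\rho|\le\varepsilon,$$

$$|J^{\varepsilon/2}-J^\varepsilon|\le C|w|_{\mathcal D}\,\varepsilon^\gamma\quad\text{for complex }|\rho|\le\varepsilon.$$

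*Proof.* Normalize $|w|_{\mathcal D}=1$. In either comparison, join the two sets of data by a line segment, and let a dot denote differentiation along it. The increments have no frequencies in $|\xi|\le1/(2\varepsilon)$, and

$$|\dot f|_0\le C\varepsilon^\beta,\qquad|\dot\eta|_0+|\dot g_l|_0\le C\varepsilon^\alpha.$$

Lemma 4.1(b) applies along the segment in both cases. For small $\varepsilon_0$, it places every mean in the interior of $\mathcal D'$. In the second case the data are trigonometric polynomials. Both (7) and the terms of Lemma 4.2 are then holomorphic in $\rho$, so the decomposition persists for complex $\rho$.

Lemma 4.1(b) and the chain rule give the following bounds.

- Admissible functions and differences are bounded in $C^\beta$, and each $H$ is bounded in $C^\alpha$.
- Each difference has supremum norm $O(\varepsilon^{\min(\beta,1)})$.
- In type II, $|H|_0\le C\varepsilon^{\min(\alpha,1)}$.
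- In type I, $|H|_0\le C\varepsilon^{\min(\alpha,2)}$.

For the last bound, a product of at least two increments of $\eta$ is $O(\varepsilon^{2\min(\alpha,1)})$. For the symmetrized form the bound is immediate if $\alpha\le1$. If $\alpha>1$, the linear terms $\pm\rho\,g_1Z\cdot\nabla\eta$ cancel.

Now differentiate $\int FH$. Each term of $\int F\dot H$ pairs a translate of $\dot\eta$ or $\dot g_l$ with a $C^\alpha$ function and a $C^\beta$ function. By (9),

$$\Big|\int F\dot H\Big|\le C\big(\varepsilon^{2\alpha}+\varepsilon^{\alpha+\beta}\big).$$

Each term of $\dot F$ contains a mean of $\dot f$, which we take as $\varphi$ in (9). In type I, the other factors are an admissible function and $H$. Hence

$$\Big|\int\dot FH\Big|\le C\big(\varepsilon^{2\beta+\min(\alpha,2)}+\varepsilon^{\alpha+\beta}\big).$$

In type II, the other factors are a function bounded in $C^\beta$, two differences, and $H$. Each summand of (9) retains the supremum norm of at least one difference. Hence

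$$\Big|\int\dot FH\Big|\le C\big(\varepsilon^{2\beta+\min(\beta,1)+\min(\alpha,1)}+\varepsilon^{\alpha+\beta}\big).$$

All these exponents are at least $\gamma$. Integrating along the segment finishes the proof. ∎

### 4.5 Summing over scales

**Lemma 4.4** *There are linear functionals $\Lambda_i$, with $|\Lambda_i[w]|\le C|w|_{\mathcal D}$, such that for $0<\rho\le\varepsilon_0/2$,*

$$J(\rho;w)=\sum_{1\le i<\gamma/2}\Lambda_i[w]\rho^{2i}+O\big(|w|_{\mathcal D}\,\rho^\gamma\big).\tag{11}$$

*In the critical case the remainder is multiplied by $\log(1/\rho)$.*

*Proof.* Again let $|w|_{\mathcal D}=1$. The function $J^\varepsilon$ is even in $\rho$ and vanishes at $0$. Write it as $\sum_{i\ge1}\Lambda_i^\varepsilon\rho^{2i}$, and put $\varepsilon_j=2^{-j}\varepsilon_0$. Cauchy's inequalities and Lemma 4.3 give

$$|\Lambda_i^{\varepsilon_0}|\le C\varepsilon_0^{\gamma-2i},\qquad|\Lambda_i^{\varepsilon_{j+1}}-\Lambda_i^{\varepsilon_j}|\le C\varepsilon_j^{\gamma-2i},\tag{12}$$

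with $C$ independent of $i$ and $j$. Choose $j$ with $\varepsilon_j/4<\rho\le\varepsilon_j/2$. Then $J=J^{\varepsilon_j}+O(\rho^\gamma)$.

If $2i<\gamma$, the coefficients converge as the scale decreases. Their limit $\Lambda_i$ satisfies $|\Lambda_i-\Lambda_i^{\varepsilon_j}|\le C\varepsilon_j^{\gamma-2i}$. If $2i>\gamma$, summing (12) gives $|\Lambda_i^{\varepsilon_j}|\le C\varepsilon_j^{\gamma-2i}$, so these terms contribute at most $C\varepsilon_j^\gamma\sum_i4^{-i}$. If $2i=\gamma$, then $|\Lambda_i^{\varepsilon_j}|\le C(j+1)\le C\log(1/\rho)$.

It remains to show that $\Lambda^\varepsilon_{\gamma/2}$ is bounded when $\gamma$ is even and $(\alpha,\beta)$ is not critical. We omit the superscript $\varepsilon$ on the data. The coefficient is a finite sum of integrals of an admissible function of $f$ times a product of derivatives of the data, of total order $\gamma$. By (10), each product contains a derivative of $\eta$ of positive order. Inspection of (2) leaves three cases.

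*Case 1: $\alpha\le\beta$, $\alpha$ is an integer, and $\gamma=2\alpha$.* If a factor has order greater than $\alpha$, integrate by parts until its order is $\alpha$. The other factors then have total order $\alpha$, and all factors are bounded.

*Case 2: $\beta$ is an integer, $\alpha\ge\beta+2$, and $\gamma=2\beta+2$.* Derivatives of $f$ up to order $\beta$ are bounded, as are those of $\eta$ and $g_l$ up to order $\beta+2$. If a derivative of $\eta$ or $g_l$ has higher order, lower it to $\beta+2$ by parts. The other factors then have total order $\beta$ and are bounded.

If a derivative of $f$ has order greater than $\beta$, lower it to $\beta$. The other factors have total order $\beta+2$, with at least one derivative on $\eta$. All are bounded unless the term has the form

$$\int v\,\partial^{\mathbf a}f\,\partial^{\mathbf b}f\,dx,\qquad|\mathbf a|=\beta,\quad|\mathbf b|=\beta+1,$$

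with $v$ and $\nabla v$ bounded. In such a term, moving any derivative from the factor of order $\beta+1$ to the factor of order $\beta$ changes the sign, up to a bounded error. Move alternately the $\beta+1$ derivatives of $\mathbf b$ and the $\beta$ derivatives of $\mathbf a$. After $2\beta+1$ moves, the original integral returns with the opposite sign. It is therefore bounded.

*Case 3: $\beta=1/3$, $\alpha>5/3$, and $\gamma=2$.* From (7) and (10),

$$\Lambda_1^\varepsilon=\sum_{i,j}\mathbf E[Z_iZ_j]\int g_1\,w(f)\Big(\tfrac12f^2\,\partial_i\partial_j\eta+f\,\partial_if\,\partial_j\eta\Big)dx.\tag{13}$$

Using a primitive of $yw(y)$ in the second term, we can write each integral as $\int v\,\partial_iv'$. One of $v,v'$ is bounded in $C^{1/3}$, and the other in $C^s$ with $s=\min(\alpha-1,1)>2/3$. On the torus, each Hölder space embeds in every $L^2$ Sobolev space of smaller order. Since $s+1/3>1$, Parseval's identity bounds these integrals. ∎

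### 4.6 Integration over the radius

Decrease $\rho_0$ to at most $\varepsilon_0/2$, and insert (11) into (6). By (8), the remainder contributes $O(r_m)$. For $p>0$, uniformly in $y\in\mathcal D$,

$$\int_0^{\sigma_0}\sigma^ph_m(\sigma y)\,d\sigma=y^{-1-p}\int_0^{\sigma_0y}u^ph_m(u)\,du=y^{-1-p}\,\frac{\Gamma(k+1+p)\,\Gamma(m+1)}{k!\,\Gamma(m+1+p)}+O(e^{-cm}).$$

Here we have completed the path by the segment from $\sigma_0y$ to $1$, on which $|1-u|\le e^{-c\sigma_0}$. Since $w_{m,\sigma}$ is a polynomial in $\sigma$, the functional $\Lambda_i$ commutes with the integral. Its boundedness gives (4), with

$$\tilde c_i=\frac{\Gamma(k+1+2i/n)}{k!\,V^{2i/n}}\,\Lambda_i\big[y^{-1-2i/n}\big].\tag{14}$$

Finally, $m^p\,\Gamma(m+1)/\Gamma(m+1+p)$ has an asymptotic series in powers of $1/m$. This gives (5) and proves Theorem 3.1. ∎

## 5 Examples

We now prove Theorem 3.2. All our examples perturb one base problem. Its support consists of two disjoint closed Euclidean balls. The first is centered at the origin, has volume $1/2$, and carries $f=1$. On the second, $\eta=0$ and $f$ is the constant that makes the total mass one. That constant is readjusted after each perturbation and does not affect $J$.

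The base posterior is smooth, takes values in $[0,3/4]$, and vanishes near the boundary. On a small open ball $O$ about the origin, it is given by the first applicable row of the following table. We add $\varphi$ to $f$ and $\theta$ to $\eta$, where $\chi\ge0$ is a nonzero smooth function with compact support in $O$, and $\lambda$ is large.

| Case | $\eta$ on $O$ | $\theta$ | $\varphi$ |
|---|---|---|---|
| $\gamma=2\alpha$ | $1/2$ | $\lambda^{-\alpha}\chi\cos\lambda x_1$ | $0$ |
| $\gamma=\alpha+\beta$ | $1/4$ | $\lambda^{-\alpha}\chi\cos\lambda x_1$ | $\lambda^{-\beta}\chi\cos\lambda x_1$ |
| $\gamma=2+2\beta$ | $1/2+x_1$ | $0$ | $\lambda^{-\beta}\chi\cos\lambda x_1$ |
| $\gamma=1+3\beta$ | $1/4+x_1$ | $0$ | $\lambda^{-\beta}\chi\,(\cos\lambda x_1+\sin2\lambda x_1)$ |

We take $O$ so small that $1/8\le\eta\le5/8$ on it, with $q'(\eta)<0$ in the third row and $q(\eta)>0$ in the fourth. The norms $|\theta|_\alpha$ and $|\varphi|_\beta$ are bounded for $\lambda\ge1$, and scaling $\chi$ makes them uniformly small.

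**Lemma 5.1** *Consider a problem satisfying H1–H4 that agrees with the base problem on an open ball in $O$ containing the support of $\chi$. Let $\Delta_m$ be the change in $R_m-R_\infty$ caused by the perturbation. There is a function $P$ on $(0,\infty)$, which is not a polynomial, such that*

$$\lambda^\gamma\Delta_m\to P(t)\qquad\text{as }m\to\infty\text{ and }\lambda(Vm)^{-1/n}\to t.$$

The proof occupies Sections 5.1–5.3. Formulas (6) and (8) hold uniformly for large $\lambda$. The integrand of $J$ changes only within distance $\rho$ of the support of $\chi$. If $\rho_0$ is small, the unperturbed integrand vanishes there, because $f$ is constant and $\eta$ is affine. Write $\Delta J$ for the change in $J$.

Substitute $v=m\sigma$ in (6). For fixed $v$,

$$\lambda\rho\to s=tv^{1/n},\qquad m^{-1}w_{m,\sigma}(y)\to w_v(y)=(vy)^ke^{-vy}/k!,$$

uniformly on $\mathcal D$. After multiplication by $\lambda^\gamma$, each term below is bounded by $|w|_{\mathcal D}$ times a polynomial in $\lambda\rho$. Thus (8) justifies taking limits under the integral in $v$.

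Let $\langle\cdot\rangle$ denote the mean over a period. For a trigonometric polynomial $p$, a smooth $G$, and vectors $\|\zeta^i\|\le1$,

$$\int G(x)\prod_{i=1}^r\chi(x+\rho\zeta^i)\,p(\lambda x_1+\lambda\rho\zeta_1^i)\,dx=\Big(\int G\chi^r+O(\rho)\Big)\Big\langle\prod_{i=1}^rp(\cdot+\lambda\rho\zeta^i_1)\Big\rangle+O(\lambda^{-N})\tag{15}$$

for every $N$. This follows by integrating the nonconstant harmonics by parts. We also write $a(\xi)=\mathbf E\cos(\xi\cdot Z)$ and $b(\xi)=\mathbf E\cos(\xi\cdot\Omega)$, and let $e_1$ be the first coordinate vector.

### 5.1 An oscillating posterior

In the first row,

$$\Delta J=2Q'(\tfrac12)\,w(1)\int\theta\,(\theta-A_\rho\theta)\,dx+O\big(|w|_{\mathcal D}\lambda^{-3\alpha}\big).$$

By (15),

$$P(t)=Q'(\tfrac12)\int\chi^2dx\int_0^\infty w_v(1)\big[1-a(se_1)\big]dv.$$

This function is positive and bounded, and it tends to $0$ as $t\to0$. It is not a polynomial.

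### 5.2 Joint oscillations

Suppose $\eta=1/4$ near the support of $\chi$. For any small $\varphi$ and $\theta$ vanishing outside that support,

$$d_\rho=A_\rho\theta-\theta+A_\rho(\varphi\theta)-A_\rho\varphi\,A_\rho\theta+O\big(|\theta|_0|\varphi|_0^2\big).$$

Since $\int(A_\rho\theta-\theta)=0$, the change $\Delta J$ equals

$$q(\tfrac14)\int\Big\{w(1)\big[A_\rho(\varphi\theta)-A_\rho\varphi A_\rho\theta\big]+\big[w(1)(\varphi+S_\rho\varphi)+w'(1)A_\rho\varphi\big](A_\rho\theta-\theta)\Big\}dx,$$

up to an error $O\big(|w|_{\mathcal D}(|\theta|_0^2+|\theta|_0|\varphi|_0^2)\big)$. The integral is a bilinear form with Fourier multiplier

$$(1-a)\big[w(1)(a-b)-w'(1)a\big],$$

where $a$ and $b$ are evaluated at $\rho\xi$.

In (6) we have $w(1)=h_m(\sigma)$ and $w'(1)=\sigma h_m'(\sigma)$. Also $\partial_\sigma(\sigma a)=b$, and hence $\partial_\sigma(\sigma a-\sigma a^2)=b-2ab+a^2$. After integration by parts in $\sigma$, the multiplier becomes $h_m(\sigma)K(\rho\xi)$, where

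$$K=(1-a)(a-b)+b-2ab+a^2=a(1-b).$$

The bilinear contribution to (6) is therefore

$$B_m=q(\tfrac14)\int_0^{\sigma_0}h_m(\sigma)\int\varphi\,A_\rho(\theta-S_\rho\theta)\,dx\,d\sigma+O(e^{-cm}).\tag{16}$$

In the second row $\alpha>\beta$, so the error terms are $o(\lambda^{-\gamma})$. We obtain

$$P(t)=\tfrac12q(\tfrac14)\int\chi^2dx\int_0^\infty w_v(1)K(se_1)\,dv.$$

This function is bounded, and it is asymptotic to a positive multiple of $t^2$ as $t\to0$. It is not a polynomial.

### 5.3 An oscillating density

In the last two rows, write $\varphi=\lambda^{-\beta}\chi\,p(\lambda x_1)$ and $M_\rho\varphi=\mathbf E\,Z_1\varphi(x+\rho Z)$. Then $d_\rho=\rho M_\rho\varphi/A_\rho f$ exactly. Put $W(y)=w(y)/y$ and $W_i=W^{(i)}(1)$. Expanding in $\varphi$ gives

$$\Delta J=T_1+T_2+T_3+O\big(|w|_{\mathcal D}(\rho\lambda^{-4\beta}+\rho^2\lambda^{-3\beta})\big).$$

With the subscript $\rho$ omitted, the terms are

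$$T_1=\rho W_0\int q(\eta)M\varphi,$$

$$T_2=\rho\int q(\eta)M\varphi\,\big[W_0(\varphi+S\varphi)+W_1A\varphi\big]+\rho^2W_0\int g_2(M\varphi)^2,$$

$$T_3=\rho\int q(\eta)M\varphi\,\big[W_0\varphi S\varphi+W_1(\varphi+S\varphi)A\varphi+\tfrac12W_2(A\varphi)^2\big].$$

Here $g_2=0$ if $k=1$. The error is negligible because $\gamma\le1+3\beta$. The term $T_1$ is negligible by (15), since $\langle p\rangle=0$.

The bracket in $T_2$ is $\int\varphi(x+\rho\zeta)\,\nu(d\zeta)$ for a symmetric signed measure $\nu$ of total mass $2W_0+W_1$. Translate $x$ to the midpoint of $x+\rho Z$ and $x+\rho\zeta$, and expand $q$ there. The term of order zero is odd in $(Z,\zeta)$ and drops out. The first part of $T_2$ becomes

$$-\frac{\rho^2}2\,\mathbf E\int\nu(d\zeta)\,Z_1(Z_1+\zeta_1)\int q'(\eta)\,\varphi\Big(x+\rho\frac{Z-\zeta}2\Big)\varphi\Big(x-\rho\frac{Z-\zeta}2\Big)dx,\tag{17}$$

with error $O(|w|_{\mathcal D}\rho^3\lambda^{-2\beta})$. In particular, $T_2=O(|w|_{\mathcal D}\rho^2\lambda^{-2\beta})$.

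From now on, $W$ and $\nu$ are formed from $w_v$. We shall use

$$\int_0^\infty v^uW(y)\,dv=\frac{\Gamma(k+1+u)}{k!}\,y^{-2-u},\qquad u>0,\tag{18}$$

and its derivatives at $y=1$.

*The third row.* A product of three translates of the cosine has mean zero, so $T_3$ is negligible. By (15) and (17),

$$\frac{P(t)}{t^2}=\int_0^\infty v^{2/n}\Big\{C_1\,\mathbf E\!\int\! Z_1(Z_1+\zeta_1)\cos\big(s(Z_1-\zeta_1)\big)\,\nu(d\zeta)+C_2W_0\big(\mathbf EZ_1\sin sZ_1\big)^2\Big\}dv,$$

where $C_1=-\frac14\int q'(\eta)\chi^2>0$ and $C_2=\frac12\int g_2\chi^2$. This tends to $0$ as $t\to\infty$, by the Riemann–Lebesgue lemma in $Z$. As $t\to0$, it tends to

$$C_1\,\mathbf EZ_1^2\int_0^\infty v^{2/n}(2W_0+W_1)\,dv,$$

which is a positive multiple of $-2/n$ by (18). No polynomial $P$ has both properties.

*The fourth row.* Here $\beta<1$, so $T_2$ is negligible. Let $A,S,M$ act on $p(x_1)$ with radius $s$. Then

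$$P(t)=\int q(\eta)\chi^3dx\int_0^\infty s\,\Big\langle Mp\,\big[W_0\,pSp+W_1(p+Sp)Ap+\tfrac12W_2(Ap)^2\big]\Big\rangle dv.\tag{19}$$

Thus $P(t)=O(t)$ as $t\to\infty$. It suffices to show that $P(t)$ is asymptotic to a nonzero multiple of $t^4$ as $t\to0$.

Put $\mu_j=\mathbf EZ_1^j$ and $r=1+2/n$, so that $\mathbf E\Omega_1^2=r\mu_2$. Then

$$Ap=p+\tfrac12\mu_2s^2p''+O(s^4),\qquad Sp=p+\tfrac12r\mu_2s^2p''+O(s^4),$$

$$Mp=\mu_2sp'+\tfrac16\mu_4s^3p'''+O(s^5).$$

Integration by parts gives $\langle p'p^2\rangle=0$, $\langle p'''p^2\rangle=\langle p'^3\rangle$, and $\langle pp'p''\rangle=-\frac12\langle p'^3\rangle$. For our $p$, we have $\langle p'^3\rangle=-3/2$. The integrand in $v$ in (19) is therefore

$$-\tfrac32s^4\Big[\tfrac16\mu_4\big(W_0+2W_1+\tfrac12W_2\big)-\tfrac14\mu_2^2\big(rW_0+(r+2)W_1+W_2\big)\Big]+O\big(|w_v|_{\mathcal D}\,s^6\big).$$

By (18), integration against $v^{4/n}$ replaces $(W_0,W_1,W_2)$ by a positive multiple of $(1,-2r,2r(2r+1))$. The bracket becomes a positive multiple of

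$$\frac{2r-1}{12n}\big[4\mu_4-3(n+2)\mu_2^2\big].$$

This is negative for every norm, because

$$\frac{\mu_4}{\mu_2^2}\le\frac{6(n+1)(n+2)}{(n+3)(n+4)}<\frac{3(n+2)}4.\tag{20}$$

The second inequality reduces to $n^2-n+4>0$. The first is an equality for $n=1$. For $n\ge2$ it is a classical moment comparison, whose proof we recall. By Brunn's concavity theorem, the density $g$ of $|Z_1|$ has $g^{1/(n-1)}$ concave on its support. Let $g_*$ be the probability density on $[0,\infty)$ proportional to $(1-u/T)_+^{n-1}$, with $T$ chosen to match the second moment. Unless $g=g_*$ almost everywhere, the set $\{g>g_*\}$ is an interval, with endpoints $u_1,u_2$. Hence

$$(u^2-u_1^2)(u^2-u_2^2)(g-g_*)\le0.$$

Integration shows that $\mu_4$ is at most the fourth moment of $g_*$, which gives (20). Lemma 5.1 is proved. ∎

### 5.4 Superposition

We prove Theorem 3.2 for noncritical pairs. We may assume that $\omega_m$ is nonincreasing. For any problem, put

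$$\mathcal E(M)=M^{\gamma/n}\inf_{(c_j)}\ \max_{M\le m\le2M}\Big|R_m-\sum_{0\le j\le\gamma}c_jm^{-j/n}\Big|.$$

An expansion with remainder $O(\omega_mr_m)$ would give $\mathcal E(M)=O(\omega_M)$. For fixed $M$, the quantity $\mathcal E(M)$ is continuous under uniform convergence of $f$ and $\eta$, since the laws of the samples converge in total variation. For an infinitely smooth problem, Theorem 3.1 gives $\mathcal E(M)\to0$.

Apply Lemma 5.1 to an infinitely smooth problem. There is an interval $[2^{-1/n}t_*,t_*]$ on which $P$ is not a polynomial of degree at most $\gamma$. Otherwise, overlapping intervals would make $P$ a single polynomial. Perturb with $\lambda=t_*(VM)^{1/n}$. We claim that the resulting values $\mathcal E(M)$ do not tend to zero.

If they did, there would be polynomials $\pi_M$ of degree at most $\gamma$ such that

$$\max_{M\le m\le2M}\big|\lambda^\gamma\Delta_m-\pi_M\big(\lambda(Vm)^{-1/n}\big)\big|\to0.$$

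Lemma 5.1 and interpolation near $\lfloor\gamma\rfloor+1$ distinct points would show that $\pi_M$ converges. Its limit would equal $P$ on the whole interval, a contradiction. Thus, however small the fixed function $\chi$ is, we can make $\mathcal E(M)/\omega_M$ arbitrarily large at an arbitrarily large $M$.

Now choose disjoint open balls $O_1,O_2,\dots$ in $O$, and perturb successively inside them. At stage $i$, first scale $\chi$ so that, for every $\lambda\ge1$, the perturbation has Hölder norms at most $2^{-i-4}$ and preserves the inequalities

$$\mathcal E(M_j)>j\,\omega_{M_j},\qquad j<i.$$

Then choose $M_i>M_{i-1}$, and the corresponding $\lambda$, so that the inequality also holds for $j=i$.

The perturbations are summable in $C^\alpha$ and $C^\beta$. The limiting problem satisfies H1–H4 and has $\mathcal E(M_i)\ge i\,\omega_{M_i}$ for every $i$, as required.

### 5.5 The logarithm

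Let $(\alpha,\beta)$ be critical, so that neither exponent is an integer. We find a problem that has no expansion with remainder $o(r_m)$.

Use the base problem with $\eta=1/4$ on $O$. Let $\chi$ be the convolution square of a nonnegative even bump of small support. Its Fourier coefficients on $\mathbb T$ are nonnegative, and $\hat\chi(0)>0$. Put

$$\varphi=\chi\sum_{j\ge1}2^{-j\beta}\cos2^jx_1,\qquad\theta=\chi\sum_{j\ge1}2^{-j\alpha}\cos2^jx_1.$$

These Weierstrass series belong to $C^\beta$ and $C^\alpha$, respectively. The numbers $u_\xi=\hat\varphi(\xi)\hat\theta(\xi)$ are nonnegative and satisfy

$$u_{2^je_1}\ge c\,2^{-j\gamma},\qquad\sum_{|\xi|>T}u_\xi\le CT^{-\gamma}.\tag{21}$$

The second bound follows from the Cauchy–Schwarz inequality, Parseval's identity and Lemma 4.1(a).

The inner integral in (16) is a constant multiple of $\sum_\xi u_\xi K(\rho\xi)$. Let $K_{2i}$ be the homogeneous Taylor terms of the bounded even function $K$. Subtract those of degree at most $\gamma$ where $|\xi|\le1/\rho$, and those of degree less than $\gamma$ elsewhere. The errors are $O(|\rho\xi|^{\gamma+2})$ and $O(|\rho\xi|^{\gamma-2})$, respectively. Summing over dyadic shells with (21) gives

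$$\sum_\xi u_\xi K(\rho\xi)=\sum_{2i<\gamma}\rho^{2i}\sum_\xi u_\xi K_{2i}(\xi)+\rho^\gamma\sum_{|\xi|\le1/\rho}u_\xi K_\gamma(\xi)+O(\rho^\gamma).\tag{22}$$

Now $K(\xi)=\mathbf E\cos(\xi\cdot Z)-\mathbf E\cos(\xi\cdot(Z+\Omega))$. Up to a fixed sign, $\gamma!\,K_\gamma(\xi)$ therefore equals

$$\mathbf E\big(\xi\cdot(Z+\Omega)\big)^\gamma-\mathbf E(\xi\cdot Z)^\gamma\ \ge\ \mathbf E(\xi\cdot\Omega)^\gamma\ \ge\ c|\xi|^\gamma.$$

By (21), the middle term of (22) has constant sign and exact order $\rho^\gamma\log(1/\rho)$ as $\rho\to0$. Integrating against $h_m$, we see that $B_m$ is a polynomial in $m^{-1/n}$ plus a term of exact order $r_m$. Hence $B_m$ has no expansion in powers of $m^{-1/n}$ with remainder $o(r_m)$.

To transfer this to the risk, perturb the base problem by $\delta\varphi$ and $\delta'\theta$, and form the $g_l$ from the perturbed posterior. For complex $(\delta,\delta')$ in a small polydisc, define

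$$E_m(\delta,\delta')=\frac1{r_m}\Big[\int_0^{\sigma_0}J(\rho;w_{m,\sigma})\,d\sigma-\sum_{1\le i<\gamma/2}\tilde c_i\,\frac{\Gamma(m+1)}{\Gamma(m+1+2i/n)}\Big].$$

The coefficients (14) are uniform limits of holomorphic functions of $(\delta,\delta')$. Thus the $E_m$ are holomorphic, and Section 4 shows that they are uniformly bounded.

Small real parameters give problems satisfying H1–H4. Suppose that each of these had an expansion with remainder $o(r_m)$. Its coefficients below order $\gamma$ would agree with those of (5), so $E_m\to0$ at all small real parameters. By Montel's theorem and the identity theorem, $E_m\to0$ locally uniformly, and so $\partial_\delta\partial_{\delta'}E_m(0,0)\to0$.

By Section 5.2, the mixed derivative of the integral at the origin is $B_m$. This would give $B_m$ an expansion with remainder $o(r_m)$, which is impossible. Some real $(\delta,\delta')$ therefore gives the required problem, and Theorem 3.2 is proved. ∎

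## 6 Concluding remarks

For fixed odd $k$ and under H1–H4, the worst-case remainder in the expansion of the risk is now determined for every pair of Hölder exponents and every norm. Each entry of (2) has its own source. The exponent $2\alpha$ comes from oscillations of the posterior, and $\alpha+\beta$ from their correlation with oscillations of the density. The exponents $2+2\beta$ and $1+3\beta$ come from the quadratic and cubic effects of a rough density on a smooth posterior.

The sharpness concerns whole smoothness classes, and an individual problem may have a longer expansion. The proof also relies on translating the test point freely, which H4 permits. We have not determined the exact exponent when the classes overlap at the boundary.
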